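\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}

\begin{center}
{\Large\bf The Winsorized Nonparanormal:\\[3pt] A Counting Proof of the Covariance Bound}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
The main theorem of Liu, Lafferty and Wasserman (2009) says that the sample
covariance of Winsorized normal scores is entrywise close to that of the latent
Gaussian data. We prove it in about a page. The argument counts how many scores
can be separated from their latent values by a given level. Its only outside
ingredients are the Gaussian tail bound and Hoeffding's inequality for a
binomial variable. It also improves the original rate by a factor of $\log n$,
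and gives a finite sample bound for every dimension, truncation level and copula.

\medskip
\noindent{\bf Keywords:} Gaussian copula, normal scores, Winsorization,
covariance estimation, graphical models
\end{abstract}

\section{Introduction}

A common way to apply Gaussian methods to non-Gaussian data is to replace each
observation by the normal quantile of its rank. \citet{LLW09} brought this idea
to high dimensional graph estimation. In their nonparanormal model, the data
become jointly Gaussian after an unknown monotone transformation of each
coordinate. They estimate the transformations from Winsorized empirical
distribution functions and then run the graphical lasso \citep{FHT08}. Their
results on norm consistency and graph recovery rest on one theorem: for
dimension $p=n^\xi$, estimating the transformations changes the entries of the
sample covariance by at most $n^{-1/4}$, up to logarithmic factors.

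The obstacle to proving this is that the normal quantile function $\Phi^{-1}$ is
steep near $0$ and $1$. The original proof therefore divides each axis into a
middle and two ends, and treats the resulting pairs of regions separately. It
has eight lemmas, and uses an expansion of $\Phi^{-1}$, a bound on its
derivative, and the inequalities of Hoeffding, Bernstein and
Dvoretzky--Kiefer--Wolfowitz (DKW).

Later work has concentrated on better rates and larger dimensions.
\citet{LHYLW12} and \citet{XZ12} reach the parametric rate with different
estimators, built from rank correlations. \citet{MZ13} give exponential bounds
for the means and covariances of Winsorized scores. \citet{MHZ23} prove
convergence of the estimated transformations, uniformly over coordinates, when
$\log p=o(n/\log n)$. Most recently, \citet{Z26} shows that the correlation
matrix of the untruncated scores is within $O_P((\log p+\log\log n)/n)$ of its
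latent counterpart. That much finer result uses joint normality, Gaussian
concentration of measure, and a transport estimate of \citet{BL19}. To deduce
the 2009 theorem from it, one would still have to bound the effect of
Winsorization.

In this paper we avoid the steepness of $\Phi^{-1}$ altogether. Join each score
to its latent value by an interval. If that interval contains a point $t$, the
rank of the observation must be close to $n\Phi(t)$. Ranks are distinct
integers, so few intervals contain any given point, and their total length is
small. Bilinearity of the covariance then finishes the proof. There is no
division into middle and ends, and the counting uses nothing about $\Phi$ except
that it is increasing. Figure~\ref{fig:compare} compares the ingredients.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|p{8.2cm}|}
\hline
\sf Proof & \sf Scores & \sf Ingredients besides Gaussian tail bounds\\
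\hline
\citet{LLW09} & Winsorized & Middle and end regions; expansion and derivative of
$\Phi^{-1}$; Hoeffding, Bernstein and DKW inequalities\\
\citet{Z26} & untruncated & Gaussian concentration; Bobkov--Ledoux estimate;
Gaussian regression of one column on another\\
This paper & Winsorized & Counting integers in an interval; Hoeffding's inequality\\
\hline
\end{tabular}
\caption{Three ways to compare normal scores with the latent data.}
\label{fig:compare}
\end{figure}

Several of the ideas have earlier sources. Confining the latent sample to a box
is a step of the original proof. The average absolute error of a column is also
the quantity studied by \citet{MHZ23}; we have not examined their proofs.
Writing a sum of distances as an integral of crossing counts is the classical
device behind the formula for the Wasserstein distance on the line
\citep{V74,BL19}, and \citet{Z26} likewise views the scores as a one-dimensional
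matching. Our contribution is to show that the crudest such count already gives
the whole theorem.

Sections~\ref{sec:npn} and~\ref{sec:est} recall the model and the estimator.
The results are stated in Section~\ref{sec:theory} and proved in
Section~\ref{sec:proofs}. The complete proof of the main theorem is in
Sections~\ref{sec:pf-finite} and~\ref{sec:pf-llw}.

\section{The Nonparanormal}\label{sec:npn}

A random vector $X=(X_1,\dots,X_p)$ is nonparanormal when
$f(X)=(f_1(X_1),\dots,f_p(X_p))$ is Gaussian for some increasing functions
$f_j$. As in Sections 5 and 7 of \citet{LLW09}, the Gaussian coordinates are
normalized to have mean zero and variance one. The marginal distribution
functions $F_j$ of $X$ are then continuous, and
\begin{equation}\label{eq:f}
f_j=\Phi^{-1}\circ F_j ,
\end{equation}
where $\Phi$ is the standard normal distribution function.

We will not need joint normality. From now on $X$ is any random vector with
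continuous marginals, and \eqref{eq:f} is the definition of $f$. Thus $F_j(X_j)$
is uniform on $(0,1)$ and $f_j(X_j)$ is standard normal.

\section{Estimation Method}\label{sec:est}

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$, with $n\ge2$, and let
$\hat F_j$ be the empirical distribution function of the $j$th coordinate. The
Winsorized estimator at level $\delta\in(0,1/2]$ is
\begin{equation}\label{eq:ftilde}
\tilde f_j=\Phi^{-1}\circ\tilde F_j,\qquad
\tilde F_j=\min\bigl\{1-\delta,\ \max\{\delta,\hat F_j\}\bigr\}.
\end{equation}
The level chosen by \citet{LLW09} is
\[
\delta_n=\frac{1}{4n^{1/4}\sqrt{\pi\log n}} .
\]
Write $S_n(g)$ for the centered sample covariance matrix, with divisor $n$, of
$g(X^{(1)}),\dots,g(X^{(n)})$. The quantity to be bounded is
\[
\Delta_n=\max_{j,k}\bigl|S_n(\tilde f)_{jk}-S_n(f)_{jk}\bigr| .
\]

\citet{LLW09} first define their estimator as $\hat\mu_j+\hat\sigma_j\tilde f_j$,
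using the sample mean and standard deviation of the raw data. They remove
location and scale for the analysis, and the estimator treated in their proof is
\eqref{eq:ftilde}. Proposition~\ref{prop:scale} shows that their theorem has to
be read this way.

\section{Theoretical Results}\label{sec:theory}

Here is the main theorem of \citet{LLW09}, as it appears in Section 5 of the
March 2009 version, with the constants $c_i$ made explicit.

\begin{theorem}\label{thm:llw}
Fix $M,\xi>0$, take $p=n^\xi$ and $\delta=\delta_n$, and put
\[
C(M,\xi)=\frac{48}{\sqrt{\pi\xi}}\bigl(\sqrt{2M}-1\bigr)(M+2),\qquad
r_n=\sqrt{\frac{\log p\,\log^2n}{n^{1/2}}} .
\]
For all $n\ge n_0(M,\xi)$ and all positive $\epsilon\ge C(M,\xi)\,r_n$,
\begin{equation}\label{eq:llw}
\P(\Delta_n>\epsilon)\le
\frac{c_1p}{(n\epsilon^2)^{2\xi}}+\frac{c_2p}{n^{M\xi-1}}
+c_3\exp\left(-\frac{c_4\epsilon^2}{r_n^2}\right).
\end{equation}
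One may take $c_2=4$, $c_3=e$, $c_4=1$ and any $c_1\ge0$. When $C(M,\xi)>0$, the
middle term alone is an upper bound.
\end{theorem}

We obtain it as a special case of the following finite sample inequality.

\begin{theorem}\label{thm:finite}
For all $n\ge2$, $p\ge1$, $\delta\in(0,1/2]$ and $u\ge\log(1/\delta)$,
\[
\P\Bigl(\Delta_n>48\,u\max\bigl\{\delta,\sqrt{u/n}\bigr\}\Bigr)\le4np\,e^{-u}.
\]
\end{theorem}

Taking $u=2\log(np)$ shows that, for any $p$ and any $\delta\ge n^{-2}$,
\[
\Delta_n=O_P\left(\delta\log(np)+\sqrt{\frac{\log^3(np)}{n}}\right).
\]
For $p=n^\xi$ and $\delta=\delta_n$ this is
$O_P(\delta_n\log n)=O_P(r_n/\log n)$.

Two complements follow; neither is used in proving the theorems. The first shows
that the rate $\delta_n\log n$ is within a factor of $\log n$ of the truth.

\begin{proposition}\label{prop:lower}
If $\delta=\delta_n$, then $\P(\Delta_n\ge3\delta_n)\to1$.
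\end{proposition}

The second describes what happens when the sample scale is put back.

\begin{proposition}\label{prop:scale}
Let $\delta=\delta_n$, and define $\Delta_n'$ like $\Delta_n$ but with
$\hat\mu_j+\hat\sigma_j\tilde f_j$ in place of $\tilde f_j$. There are constants
$v_n\to1$ such that, almost surely,
\begin{equation}\label{eq:scale}
\Bigl|\Delta_n'-v_n\max_j|\hat\sigma_j^2-1|\Bigr|\le\Delta_n .
\end{equation}
The bound \eqref{eq:llw} can fail for $\Delta_n'$, even for a nonparanormal
vector whose coordinates have mean zero and variance one.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We use two standard inequalities. The first is the Gaussian tail bound
$1-\Phi(t)\le e^{-t^2/2}$ for $t\ge0$. The second is due to \citet{H63}: if $B$
is binomial with $n$ trials and $\eta>0$, then each of the events
$B\ge\mathbb{E}B+n\eta$ and $B\le\mathbb{E}B-n\eta$ has probability at most
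$e^{-2n\eta^2}$.

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:pf-finite}

The counting step is deterministic.

\begin{lemma}[Counting crossings]\label{lem:count}
Let $R_1,\dots,R_n$ be distinct integers, let $K>0$ and let $\eta\ge1/n$.
Suppose that $x\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:good}
|x_i|\le K\quad\text{and}\quad|\Phi(x_i)-R_i/n|\le\eta\qquad\text{for all }i,
\end{equation}
and that $y\in\mathbb{R}^n$ does too. Then $\frac1n\sum_i|x_i-y_i|\le6K\eta$.
\end{lemma}

\begin{proof}
If $t$ lies between $x_i$ and $y_i$, then $|\Phi(t)-R_i/n|\le\eta$, because
$\Phi$ is increasing. For a fixed $t$, at most $2n\eta+1\le3n\eta$ integers
$R_i$ have this property. Hence
\[
\sum_{i=1}^n|x_i-y_i|
=\int_{-K}^{K}\#\{i:\ t\text{ lies between }x_i\text{ and }y_i\}\,dt
\le2K\cdot3n\eta .\qedhere
\]
\end{proof}

Set $K=\sqrt{2u}$ and $\eta=\max\{\delta,\sqrt{u/n}\}$. Then $\eta\ge1/n$, since
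$nu\ge2\log2>1$. Let $Z_j$ and $\tilde Z_j$ be the vectors in $\mathbb{R}^n$
with entries $Z_{ij}=f_j(X_j^{(i)})$ and $\tilde Z_{ij}=\tilde f_j(X_j^{(i)})$.
Fix $j$, and let $R_i=n\hat F_j(X_j^{(i)})$ be the ranks in that coordinate,
which are almost surely distinct. We check \eqref{eq:good} for both vectors.

The vector $\tilde Z_j$ always satisfies \eqref{eq:good}. Indeed, Winsorization
moves $R_i/n$ by at most $\delta\le\eta$, and
$|\tilde Z_{ij}|\le\Phi^{-1}(1-\delta)\le K$ because
$1-\Phi(K)\le e^{-u}\le\delta$.

For $Z_j$, each event $|Z_{ij}|>K$ has probability at most $2e^{-u}$. The
variables $U_i=\Phi(Z_{ij})$ are independent and uniform, with ranks $R_i$; let
$U_{(r)}$ be the one of rank $r$. If $U_{(r)}<r/n-\eta$, then at least $r$ of
the $U_i$ lie below $r/n-\eta$, while the expected number is $r-n\eta$. If
$U_{(r)}>r/n+\eta$, then fewer than $r$ lie below $r/n+\eta$, while the expected
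number is $r+n\eta$. (Either event is empty if its threshold is outside
$[0,1]$.) By Hoeffding's inequality, each has probability at most
$e^{-2n\eta^2}\le e^{-u}$. Summing over $i$ and $r$, we see that $Z_j$ violates
\eqref{eq:good} with probability at most $4ne^{-u}$.

So with probability at least $1-4npe^{-u}$, Lemma~\ref{lem:count} applies to
$(\tilde Z_j,Z_j)$ for every $j$. The sample covariance
$s(x,y)=\frac1n\sum_ix_i(y_i-\bar y)$ is symmetric and bilinear, and
$|s(x,y)|\le2K\cdot\frac1n\sum_i|x_i|$ when $y\in[-K,K]^n$. On this event,
therefore, for all $j$ and $k$,
\begin{align*}
\bigl|S_n(\tilde f)_{jk}-S_n(f)_{jk}\bigr|
&=\bigl|s(\tilde Z_j-Z_j,\ \tilde Z_k)+s(\tilde Z_k-Z_k,\ Z_j)\bigr|\\
&\le2\cdot2K\cdot6K\eta=48u\eta .\tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:llw}}\label{sec:pf-llw}

Take $u=\max\{1,M\xi\}\log n$. For large $n$ we have $u\ge\log(1/\delta_n)$ and
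$\sqrt{u/n}\le\delta_n$, so Theorem~\ref{thm:finite} gives
\[
\P(\Delta_n>48u\delta_n)\le\frac{4p}{n^{M\xi-1}},
\qquad\text{where}\quad
48u\delta_n=O\bigl(n^{-1/4}\sqrt{\log n}\bigr)=o(r_n).
\]
Thus, for any fixed $\gamma>0$ and all large $n$, the middle term of
\eqref{eq:llw} bounds $\P(\Delta_n>\epsilon)$ for every $\epsilon\ge\gamma r_n$.
If $C(M,\xi)>0$, take $\gamma=C(M,\xi)$. Otherwise take $\gamma=1$, and note
that the last term of \eqref{eq:llw} exceeds $1$ when $0<\epsilon<r_n$. \qed

\medskip
\citet[Theorem 3.1]{LLW12} state the result with $\log p+\log^2n$ in place of
$\log p\,\log^2n$. The same proof gives that version, since
$48u\delta_n=o(r_n)$ remains true.

\subsection{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:scale}}

Let $q(w)=\Phi^{-1}(\min\{1-\delta_n,\max\{\delta_n,w\}\})$. Almost surely each
$\tilde Z_j$ is a permutation of $q(1/n),\dots,q(n/n)$. All diagonal entries of
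$S_n(\tilde f)$ therefore equal the same constant, which we call $v_n$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $b=\Phi^{-1}(1-\delta_n)$, so that $b\to\infty$ and $b^2=O(\log n)$. The
function $q^2$ has total variation $2b^2$, so
$v_n\le\frac1n\sum_rq(r/n)^2\le\int_0^1q^2+2b^2/n$. For a standard normal $W$,
the relation $t(1-\Phi(t))\sim\Phi'(t)$ as $t\to\infty$ gives
\[
1-\int_0^1q^2=\mathbb{E}(W^2-b^2)_+
=4\int_b^\infty t\,(1-\Phi(t))\,dt\sim4\delta_n .
\]
Since $S_n(f)_{11}=1+O_P(n^{-1/2})$, it follows that
$\Delta_n\ge S_n(f)_{11}-v_n\ge(4+o_P(1))\delta_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Theorem~\ref{thm:finite} with $p=1$ and the law of large numbers give $v_n\to1$.
Rescaling changes $S_n(\tilde f)_{jk}$ by
$(\hat\sigma_j\hat\sigma_k-1)S_n(\tilde f)_{jk}$. Here
$\hat\sigma_j\hat\sigma_k$ lies between $\hat\sigma_j^2$ and $\hat\sigma_k^2$,
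and $|S_n(\tilde f)_{jk}|\le v_n$ with equality for $j=k$. The largest absolute
change is thus $v_n\max_j|\hat\sigma_j^2-1|$, and the triangle inequality gives
\eqref{eq:scale}.

Now take $p=n$, and let the coordinates be independent Student $t_3$ variables
scaled to variance one. This vector is nonparanormal, and
$\P(X_j>x)\ge cx^{-3}$ for some $c>0$ and all $x\ge1$. With probability at least
$1-\exp(-cn^{1/5})-n2^{-n}$, one of the $n^2$ observed values exceeds $n^{3/5}$
and every coordinate takes a negative value. Some coordinate then has two values
at least $n^{3/5}$ apart, so $\max_j\hat\sigma_j^2\ge n^{1/5}/2$. By
\eqref{eq:scale} and Theorem~\ref{thm:finite}, $\Delta_n'\to\infty$ in
probability. But the right side of \eqref{eq:llw} tends to zero for $\xi=1$,
$M=3$ and $\epsilon=1$, whatever the positive constants $c_i$.
\end{proof}

\section{Concluding Remarks}

The covariance bound for the Winsorized nonparanormal comes down to one fact:
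two bounded vectors that follow the same ranks, in the sense of
\eqref{eq:good}, are close on average. No individual score has to be accurate,
which is why the slope of $\Phi^{-1}$ never enters. The proof also shows that
the exponent $1/4$ comes entirely from the choice of $\delta_n$. For
$n^{-2}\le\delta\le n^{-1/2}$ and polynomial dimension, the same argument gives
the rate $n^{-1/2}\log^{3/2}n$. It does not reach the second-order accuracy that
\citet{Z26} obtains for untruncated scores under joint normality.

\end{document}
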